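\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Salt}{\mathsf{Salt}}
\newcommand{\Strip}{\mathsf{Strip}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\Unlock}{\mathsf{Unlock}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Hash}{\mathsf{Hash}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{A Sharp Black-Box Threshold for Key Reuse in Salted Ciphers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many one-bit messages the key of a salted cipher can protect when security must follow from generic primitives by a black-box proof.

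In a salted cipher, each message is first encoded by a public procedure that uses fresh randomness and no key. The key then acts by a reversible operation that calls no cryptographic primitive. Examples are translation in a finite abelian group and the Dirichlet convolution recently proposed by Sowa et al. Let $\lambda$ be the security parameter, and suppose that there are $2^n$ keys. In every finite abelian group, a suitable salting protects $n-\omega(\log\lambda)$ one-bit messages unconditionally.

We prove that for $n+1$ one-bit messages, no salted cipher has a fully black-box security proof from one-way functions, or even from trapdoor permutations and collision-resistant hashing together. For trapdoor permutations, this holds for quantum reductions as well. Consequently, the correlation-robust functions used in oblivious transfer extension have no fully black-box construction from these primitives, over any finite abelian group and even with one output bit. The proof runs the exponential mechanism of differential privacy with the truth table of the primitive as the database.
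\end{abstract}

\section{Introduction}

The simplest way to encrypt an element $x$ of a finite abelian group $G$ is to translate it by a secret key,
\[
\zeta=x+\kappa .
\]
One use of a uniform key hides $x$ perfectly, while two uses reveal the difference of the plaintexts. Sowa, Hassani Sangani, Bui, Harris and Norton~\cite{Sowa} propose to remedy this by \emph{salting}. The message is placed in $x$ together with fresh randomness, so that the key can stay fixed while the salt changes. Their key acts on $\mathbb F_p^N$ by Dirichlet convolution. Their goal is a cipher of this shape that withstands key reuse against classical and quantum attackers.

They prove that, for a fixed key and message, the ciphertext is uniform on a coset of a secret subspace. Certain projections of it are therefore independent of the message. This does not protect the full ciphertext under reuse. As they show, repeated encryptions reveal the subspace, and membership in that subspace tells whether a message is zero. More generally, Shannon's counting argument~\cite{Shannon} excludes unconditional secrecy once the messages are longer in total than the key.

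Neither objection disposes of the idea, since the salting could be nonlinear and the secrecy could be computational. Suppose that $G$ is large and $h$ is a random oracle. Salt a bit $m$ as $(u,h(u)\oplus m)$ with $u\in G$ random, and translate $u$ by the key. This key can be used polynomially many times~\cite{IKNP}. Ordinary encryption with a reusable key needs much less than a random oracle, namely a one-way function~\cite{Goldreich}. It is therefore natural to ask whether a salting built from one-way functions, or from stronger generic primitives, can carry a key past Shannon's bound.

We show that no black-box proof can establish this. Let $K$ be the key set and $M$ the message alphabet. For alphabets of polynomial size, the number $t$ of messages has a sharp threshold at
\[
t\log_2|M|=\log_2|K| .
\]
If the left side is smaller by $\omega(\log\lambda)$, then every finite abelian group admits an unconditionally secure salting (Theorem~\ref{thm:masking}). This half is a routine second-moment argument in the style of the leftover hash lemma~\cite{HILL}.

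The main result, Theorem~\ref{thm:main}, is the other half. If the left side is larger by a single bit, then no salted cipher has a fully black-box security proof from trapdoor permutations and collision-resistant hashing. Nor does it have a quantum black-box proof from trapdoor permutations. The salting may call the primitives in any way, polynomially many times. We assume only that it treats the messages independently and without the key, and that removing the key does not call the primitives. The theorem allows alphabets of size up to $2^{\lambda^{o(1)}}$. For any alphabet, if the key acts on each block separately, such proofs cannot even exclude the decryption of new ciphertexts after $O(\log|K|)$ known plaintexts.

The result has a consequence for secure computation. A public function $h$ on $G$ is \emph{correlation robust} if the pairs $(a_i,h(a_i+\kappa))$ look uniform when the $a_i$ are random and $\kappa$ is random and secret. Ishai, Kilian, Nissim and Petrank~\cite{IKNP} introduced this assumption in order to extend oblivious transfer efficiently. Beaver's earlier protocol~\cite{Beaver} needs only a one-way function, but uses its code. Corollary~\ref{cor:cr} shows that correlation robustness has no fully black-box construction from any of the primitives above, already for $\lceil\log_2|G|\rceil+1$ pairs.

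We know of no earlier separation for correlation robustness. The closest work is that of Goldenberg and Liskov~\cite{GL}, who show that hard-core bits with the usual kind of proof are not pseudorandom under related secrets. Their barrier concerns one method of construction. Vahlis~\cite{Vahlis} separates \emph{trapdoor} functions secure under correlated inputs from trapdoor permutations. Wichs~\cite{Wichs} gives barriers for notions that must hold for arbitrary correlated sources. D\"ottling and Mour~\cite{DM} study correlation \emph{intractability}, which is a different property. In the positive direction, Applebaum, Harnik and Ishai~\cite{AHI} obtain encryption secure under related keys, and hence reusable salted ciphers, from specific assumptions such as decisional Diffie--Hellman and learning noisy linear equations.

Since a random oracle yields a secure salting, an attacker that merely makes polynomially many queries to a random primitive cannot prove our theorem. On the other hand, an unrestricted search over keys can be used to invert the primitive. Our attacker lies between the two. It examines every key, and gives it one point for each known plaintext that it decrypts correctly. However, it counts only decryptions that use \emph{disjoint} entries of the truth table of the primitive, apart from a few popular entries. The true key receives full marks, because the salts are independent. A single entry changes any score by at most one. The attacker then draws a key with probability exponential in its score. We show that such draws break the cipher, and that they help neither to invert nor to find collisions.

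Several ingredients are borrowed. Separation by means of an inefficient attacker follows Simon~\cite{Simon} and Hsiao and Reyzin~\cite{HR}. Setting aside popular queries goes back to Impagliazzo and Rudich~\cite{IR}. Bitansky, Degwekar and Vaikuntanathan~\cite{BDV} randomize a breaking oracle to make it insensitive to local changes. The draw is the exponential mechanism of McSherry and Talwar~\cite{MT}, used much as in private learning~\cite{KLNRS}, and our score resembles the Lipschitz extensions of private graph analysis~\cite{KNRS}. The quantum estimate uses the hybrid argument of Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV}.

Section~\ref{sec:model} gives the definitions, and Section~\ref{sec:masking} treats the range below the threshold. Section~\ref{sec:attack} describes the attack, and Section~\ref{sec:limits} shows that it leaves the primitives secure. Section~\ref{sec:threshold} combines these results, and Section~\ref{sec:practical} discusses their scope.

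\section{Salted Ciphers and Their Security Proofs}\label{sec:model}

\subsection{The Generic Primitives}

A \emph{toolkit} $F$ consists of the following functions for every level $\nu\ge1$.
\begin{itemize}
\item A key generator $\Gen:\{0,1\}^\nu\to\{0,1\}^{2\nu}$.
\item A permutation $\Ev(\pk,\cdot)$ of $\{0,1\}^\nu$ for each $\pk\in\{0,1\}^{2\nu}$.
\item The inverse $\Inv(\sk,\cdot)$ of $\Ev(\Gen(\sk),\cdot)$ for each $\sk\in\{0,1\}^\nu$.
\item A hash function $\Hash(s,\cdot):\{0,1\}^{2\nu}\to\{0,1\}^\nu$ for each $s\in\{0,1\}^\nu$.
\end{itemize}
In the \emph{inversion problem}, $\sk$ and $u$ are uniform. An algorithm receives $\pk=\Gen(\sk)$ and $\Ev(\pk,u)$, and must output $u$. In the \emph{collision problem}, it receives a uniform $s$, and must output $u\ne u'$ with $\Hash(s,u)=\Hash(s,u')$.

One-way functions, pseudorandom functions, block ciphers and public-key encryption all have fully black-box constructions from such trapdoor permutations~\cite{Goldreich}. These constructions compose. Thus our impossibility results for classical reductions apply to those primitives as well.

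\subsection{Salted Ciphers}

The message alphabet $M$, the key set $K$ and the number $t$ of messages depend on $\lambda$. We assume that $|M|\ge2$, and that $t$ and the lengths of all strings are polynomially bounded in $\lambda$.

\begin{definition}[Salted Cipher]\label{def:cipher}
A salted cipher consists of the following classical procedures.
\begin{enumerate}
\item A randomized procedure $\Setup^F(1^\lambda)$ outputs public parameters $\pp$ and a key $\kappa\in K$. All the other procedures receive $\lambda$ and $\pp$.
\item A randomized procedure $\Salt^F$ maps a message to a block, using fresh coins on each call. A deterministic procedure $\Strip^F$ maps a block to a message. Neither receives the key. For every toolkit $F$, the error $\max_m\Pr[\Strip^F(\Salt^F(m))\ne m]$ is negligible in $\lambda$.
\item A possibly randomized map $\Lock_\kappa$ sends blocks $(x_1,\dots,x_t)$ to a ciphertext $\zeta$. A deterministic map $\Unlock_\kappa$ recovers $(x_1,\dots,x_t)$ from $\zeta$. Neither has access to $F$.
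\end{enumerate}
Each procedure makes at most $q=q(\lambda)\ge1$ queries to $F$, where $q$ is a polynomial. Running time is unrestricted. The cipher is \emph{blockwise} if $\Lock_\kappa$ applies the same map to each block with independent coins, and $\Unlock_\kappa$ likewise acts block by block.
\end{definition}

We cut off every procedure after $q$ queries and extend it arbitrarily to malformed inputs. It is then defined on all inputs and for all oracle answers.

\begin{example}\label{ex:dirichlet}
In~\cite{Sowa}, $\Salt$ prepends random symbols and $\Strip$ deletes them. The key layer is $\Lock_\kappa(x)=\kappa*x$, where
\[
(\kappa*x)_j=\sum_{d\mid j}\kappa_d\,x_{j/d},\qquad 1\le j\le N .
\]
The keys form the Dirichlet group $\{\kappa\in\mathbb F_p^N:\kappa_1\neq0\}$, of order $(p-1)p^{N-1}$. The other architectures suggested there also satisfy Definition~\ref{def:cipher}. These include row and column stages, and interleaved secret permutations, which count as part of the key. They also include evolving keys $\kappa_{j+1}=\rho_j*\kappa_j$ whose updates are public or travel inside the ciphertext.
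\end{example}

\subsection{Black-Box Proofs}

Each security claim below concerns an experiment that hands one string $X$, beginning with $1^\lambda0$, to a function $A$. We omit this prefix from the notation. Run $\Setup$, choose $m=(m_1,\dots,m_t)$ and $m'$ independently and uniformly from $M^t$, and put
\[
\zeta=\Lock_\kappa\bigl(\Salt^F(m_1),\dots,\Salt^F(m_t)\bigr).
\]
The \emph{distinguishing advantage} of $A$ is
\[
\Adv_\lambda(F,A)=\Pr[A(\pp,m,\zeta)=1]-\Pr[A(\pp,m',\zeta)=1].
\]
We call these the \emph{real} and the \emph{ideal} experiment. The usual indistinguishability of $t$ encryptions requires this advantage to be negligible for efficient $A$.

For a blockwise cipher, we may instead give $A$ the triple $(\pp,m,\zeta)$ and an encryption of one more uniform message under $\kappa$. The \emph{recovery advantage} is the probability that $A$ outputs that message.

\begin{definition}[Black-Box Proof]\label{def:bb}
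Fix a notion of advantage and a constant $\alpha\in(0,1)$. A \emph{classical black-box proof of the bound $\alpha$} is a pair of randomized oracle algorithms $R_1,R_2$ with the following properties.
\begin{enumerate}
\item On challenges of level $\nu$, the number and the lengths of their queries are polynomially bounded in $\nu$.
\item Let $F$ be any toolkit, and let $A$ be any function with $\Adv_\lambda(F,A)\ge\alpha$ for infinitely many $\lambda$. Then $R_1^{F,A}$ solves the inversion problem, or $R_2^{F,A}$ solves the collision problem, with non-negligible probability.
\end{enumerate}
A \emph{quantum black-box proof} is defined in the same way with $R_1$ alone, which may now query $F$ and $A$ in superposition.
\end{definition}

A fully black-box security reduction in the sense of Reingold, Trevisan and Vadhan~\cite{RTV} gives such a proof for every $\alpha$. The reduction may call $A$ adaptively, on malformed inputs, and at security parameters of its choice.

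\section{Masking Below the Threshold}\label{sec:masking}

Let $G$ be a finite abelian group, and let $M$ be a finite field with $L$ elements. The public parameter is a function $h:G\to M$ whose values are uniform and $4$-wise independent. For instance, one may label the elements of $G$ by distinct elements of an extension field of $M$, evaluate a random polynomial of degree at most three, and keep one coordinate.

Let $\Salt(m)$ be uniform in $h^{-1}(m)$, or $0$ if this set is empty, and let $\Strip=h$. For typical $h$, rejection sampling implements $\Salt$ in about $L$ trials. A uniform key $\kappa\in G$ is added to each block. We write $\TV$ for total variation distance.

\begin{theorem}[Joint Uniformity under Key Reuse]\label{thm:masking}
Let $P_{h,m}$ be the distribution of the ciphertext given $h$ and $m\in M^t$, and let $U$ be the uniform distribution on $G^t$. Then
\[
\E_h\max_{m\in M^t}\TV(P_{h,m},U)\le 5t\sqrt{L^{t+1}/|G|}.
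\]
\end{theorem}

\begin{proof}
The case $t=1$ is trivial, so let $t\ge2$. Put $\theta=t^2L^{t+1}/|G|$. For $b\in M$ define
\[
\psi_b(x)=L\,\mathbf 1_{h(x)=b}-1,\qquad
\beta_b=\E_x\psi_b(x),\qquad
\rho_b(g)=\E_x\psi_b(x)\psi_b(x+g),
\]
where $x$ is uniform in $G$. Call $h$ \emph{balanced} if $|\beta_b|\le1/(4t)$ for all $b$. Since $\E_h\beta_b^2=(L-1)/|G|$, Chebyshev's inequality shows that $h$ is unbalanced with probability at most $16t^2L^2/|G|\le16\theta$.

Fix a balanced $h$, and put $\gamma=(1-1/(4t))^{-1}$. Then $\gamma^{t+2}\le\gamma^{2t}\le2$. The density of $\Salt(b)$ with respect to the uniform measure is $\varphi_b=(1+\psi_b)/(1+\beta_b)$. Let
\[
r_b(g)=\E_x(\varphi_b(x)-1)(\varphi_b(x+g)-1)=\frac{\rho_b(g)-\beta_b^2}{(1+\beta_b)^2},
\qquad V=\sum_b\E_g\rho_b(g)^2 .
\]
Since $\E_g\rho_b(g)=\beta_b^2$, we have $\E_gr_b(g)=0$ and $\E_gr_b(g)^2\le\gamma^4V$. By the Cauchy--Schwarz inequality, $1+|r_b(g)|\le1+r_b(0)=L/(1+\beta_b)\le\gamma L$.

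The density of $P_{h,m}$ is $D(\zeta)=\E_\kappa\prod_i\varphi_{m_i}(\zeta_i-\kappa)$. In the following expansion the linear terms have mean zero, so
\begin{align*}
\E_\zeta(D(\zeta)-1)^2&=\E_g\prod_{i}\bigl(1+r_{m_i}(g)\bigr)-1\\
&\le(\gamma L)^{t-2}\sum_{i<j}\E_g|r_{m_i}(g)r_{m_j}(g)|\le t^2L^{t-2}V .
\end{align*}
Hence $\TV(P_{h,m},U)\le\frac12\sqrt{t^2L^{t-2}V}$ for every $m$.

It remains to estimate $V$. For $g\ne0$, the expectation over $h$ of
\[
\psi_b(x)\psi_b(x+g)\psi_b(y)\psi_b(y+g)
\]
is $(L-1)^2$ if $\{x,x+g\}=\{y,y+g\}$, and zero otherwise. Thus $\E_h\rho_b(g)^2\le2L^2/|G|$. For balanced $h$, we also have $\rho_b(0)=(L-2)(1+\beta_b)+1\le5L/4$. Therefore $\E_h[V\mathbf 1_{\mathrm{balanced}}]\le4L^3/|G|$. By Jensen's inequality, the quantity in the theorem is at most $\sqrt\theta+16\theta$. This is at most $5\sqrt\theta$ when $\theta\le1/16$, and otherwise the claim is trivial.\qed
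\end{proof}

Suppose that $L$ is polynomially bounded and $t\log_2L\le\log_2|G|-\omega(\log\lambda)$. Then the decryption error is negligible, and so is the distinguishing advantage of every function $A$.

\begin{example}
For the Dirichlet group and $M=\mathbb F_p$, the bound is at most $8t\,p^{(t+1-N)/2}$. Take $p=257$ and $N=535$, as in~\cite{Sowa}. With the salting above, one key protects $500$ one-symbol messages within expected distance $2^{-124}$ of uniform.
\end{example}

\section{Known-Plaintext Cryptanalysis}\label{sec:attack}

We now describe a class of attackers that may inspect the whole truth table of a toolkit, but depend only weakly on each entry. We then show that this class breaks every salted cipher above the threshold.

\subsection{Tables and Smooth Adversaries}

A \emph{table} $O$ assigns a value to each of the following \emph{cells}, at every level $\nu$.
\begin{itemize}
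\item The cell $(\mathrm{ev},\pk,u)$ holds a string in $\{0,1\}^\nu$, which is the answer to $\Ev(\pk,u)$.
\item The cell $(\mathrm{td},\sk)$ holds a pair $(\pk,\sigma)$, where $\pk\in\{0,1\}^{2\nu}$ and $\sigma$ is an entire function from $\{0,1\}^\nu$ to itself. The answer to $\Gen(\sk)$ is $\pk$, and the answer to $\Inv(\sk,y)$ is $\sigma(y)$.
\item The cell $(\mathrm{hash},s,u)$ holds a string in $\{0,1\}^\nu$, which is the answer to $\Hash(s,u)$.
\end{itemize}
This defines an oracle $F_O$, and every query to it reads exactly one cell. We allow arbitrary tables, including those for which $F_O$ is not a toolkit.

The \emph{random table} is built from independent uniform permutations $\pi_\pk$, strings $g(\sk)\in\{0,1\}^{2\nu}$, and hash values. Its cell $(\mathrm{ev},\pk,u)$ holds $\pi_\pk(u)$, and its cell $(\mathrm{td},\sk)$ holds $(g(\sk),\pi_{g(\sk)}^{-1})$. It always defines a toolkit.

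A \emph{weight} is a positive function $w$ of the table, given by a finite decision tree that reads cells adaptively. The cells read on the table $O$ form the \emph{path} of $w$ on $O$. Changing cells outside the path changes neither the path nor the value. For $\Lambda\ge1$, the weight is \emph{$\Lambda$-smooth} if
\[
w(O')\le\Lambda\,w(O)\qquad\text{whenever $O$ and $O'$ differ in one cell.}
\]

A \emph{sampling algorithm} is a randomized algorithm, with unrestricted running time, that accesses the table in two ways. It may \emph{read} a cell. It may also specify a finite family of weights $(w_j)$ and \emph{draw} an index $j$, which it receives with probability
\begin{equation}\label{eq:draw}
\frac{w_j(O)}{\sum_iw_i(O)} .
\end{equation}
Immediately after the draw, it must read the path of $w_j$ by running its tree. The family may be exponentially large, and the paths of the other weights do not count as reads.

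\begin{definition}[Smooth Adversary]
A smooth adversary is a sampling algorithm for which there are a polynomial $d(\ell)\ge1$ and a function $\Lambda(\ell)\le2^{\ell^{o(1)}}$ with the following property. On inputs of length at most $\ell$, and on every table, it makes at most $d(\ell)$ reads and at most one draw. The weights in this draw are $\Lambda(\ell)$-smooth, and their trees have depth at most $d(\ell)$.
\end{definition}

\subsection{The Attack}

Fix a salted cipher and a parameter $\Lambda\ge2$. The attacker receives $(\pp,m,\zeta)$, where $m$ may or may not be the true sequence of messages.

\paragraph{Step 1. Recording the popular cells.}
Repeat the following $J=100qt^2$ times: choose a uniform message, salt it, and strip the result. Let $H$ be the set of cells read by $\Strip$ in these runs. Record their values.

\paragraph{Step 2. Scoring the keys.}
For a candidate key $k\in K$, write $\Unlock_k(\zeta)=(x_1^k,\dots,x_t^k)$. These blocks do not depend on the table. Given any table $O'$, run $\Strip$ on each $x_i^k$, taking the cells of $H$ from the record and all other cells from $O'$. Let $Q_i$ be the set of cells outside $H$ read in the $i$th run.

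Call $I\subseteq\{1,\dots,t\}$ a \emph{packing} if the $i$th run outputs $m_i$ for every $i\in I$, and the sets $Q_i$ with $i\in I$ are pairwise disjoint. Let $S_k(O')$ be the largest size of a packing, and put
\begin{equation}\label{eq:weight}
w_k(O')=\Lambda^{S_k(O')-t}.
\end{equation}

\paragraph{Step 3. Drawing a key.}
Add an index $\bot$ with constant weight $1$, and draw from $K\cup\{\bot\}$. Output $1$ if the result is a key, and $0$ if it is $\bot$.

\medskip
The disjointness condition in Step~2 is what makes the weights smooth.

\begin{lemma}[Smoothness of the Score]\label{lem:smooth}
For every input and every record, each $w_k$ is a $\Lambda$-smooth weight of depth at most $tq$.
\end{lemma}

\begin{proof}
The $t$ runs of $\Strip$ determine $S_k$, which gives the depth. Let $O'$ and $O''$ differ only in the cell $z$, and let $I$ be a largest packing for $O'$. At most one $i\in I$ has $z\in Q_i$. The other runs indexed by $I$ are identical on the two tables, so they form a packing for $O''$. Thus $S_k(O'')\ge S_k(O')-1$. The same holds with the tables exchanged.\qed
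\end{proof}

Because the salts are independent, the disjointness condition usually costs the true key nothing.

\begin{lemma}[Full Score of the True Key]\label{lem:true}
Suppose that $F_O$ is a toolkit. For all sufficiently large $\lambda$, the true key satisfies $w_\kappa(O)=1$ with probability at least $0.99$ in the real experiment.
\end{lemma}

\begin{proof}
The blocks $x_i^\kappa$ are the original salted blocks. Given $\pp$, these $t$ blocks and the $J$ blocks of Step~1 are independent and identically distributed. Let $p_z$ be the probability that $\Strip$ reads the cell $z$ on such a block. Then $\sum_zp_z\le q$. Since $p_z(1-p_z)^J\le1/J$, the probability that two of the sets $Q_i$ intersect is at most
\[
\binom t2\sum_zp_z^2(1-p_z)^J\le\frac{t^2q}{2J}=\frac1{200}.
\]
For large $\lambda$, the probability that some block is stripped incorrectly is also at most $1/200$. Outside these two events, $\{1,\dots,t\}$ is a packing.\qed
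\end{proof}

\begin{proposition}[Distinguishing One Bit Past the Threshold]\label{prop:dist}
Suppose that $|M|\le2^{\lambda^{o(1)}}$ and $|M|^t\ge2|K|$. With $\Lambda=10t|M|$, the attack is a smooth adversary. On every table that defines a toolkit, its distinguishing advantage is at least $1/8$ for all sufficiently large $\lambda$.
\end{proposition}

\begin{proof}
The attack makes at most $2qJ+tq$ reads. Its input has length at least $\lambda$, and $\Lambda\le2^{\lambda^{o(1)}}$. It is therefore smooth by Lemma~\ref{lem:smooth}.

Put $W=\sum_{k\in K}w_k(O)$. Given the input and the record, the attack outputs $1$ with probability $W/(1+W)$. In the real experiment, it thus outputs $1$ with probability at least $0.99/2=0.495$, by Lemma~\ref{lem:true}.

In the ideal experiment, condition on $\pp$, $\zeta$ and the record. For each $k$, the outputs of the $t$ runs are then fixed, while the messages $m_i'$ remain independent and uniform. The score is at most the number of agreements, so
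\[
\E\,w_k(O)\le\Bigl(\frac1{|M|}+\frac1\Lambda\Bigr)^t
=|M|^{-t}\Bigl(1+\frac1{10t}\Bigr)^t\le e^{1/10}|M|^{-t}.
\]
Hence $\E W\le e^{1/10}/2<0.56$. By concavity, the attack outputs $1$ with probability at most $0.56/1.56<0.36$. The advantage exceeds $0.495-0.36>1/8$.\qed
\end{proof}

With more known plaintexts, the drawn key also decrypts new ciphertexts.

\begin{proposition}[Recovery of Plaintexts]\label{prop:rec}
Suppose that the cipher is blockwise and $t\ge200\ln(100|K|)$, with $M$ arbitrary. There is a smooth adversary whose recovery advantage, on every table that defines a toolkit, is at least $0.97$ for all sufficiently large $\lambda$.
\end{proposition}

\begin{proof}
Carry out Steps~1 and~2 with $\Lambda=2$. Draw $k$ from $K$ alone, and decrypt the new ciphertext with $k$. This adversary is smooth by Lemma~\ref{lem:smooth}.

Given $(\pp,\kappa)$, the $t+1$ message--ciphertext pairs are independent and identically distributed. Let $\varepsilon_k$ be the probability that $k$ decrypts such a pair incorrectly, and call $k$ \emph{bad} if $\varepsilon_k>0.01$. For a bad key,
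\[
\E[w_k(O)\mid\pp,\kappa]\le(1-\varepsilon_k/2)^t\le e^{-t/200}\le\frac1{100|K|}.
\]
When $w_\kappa(O)=1$, the probability of drawing a bad key is at most the total weight of the bad keys. By Lemma~\ref{lem:true}, a bad key is therefore drawn with probability at most $0.02$. The new pair is conditionally independent of the draw, so the total error is at most $0.03$.\qed
\end{proof}

\section{Limitations of Smooth Adversaries}\label{sec:limits}

Throughout this section, $A$ is an arbitrary smooth adversary. We show that access to $A$ does not help a reduction against the random table.

Definition~\ref{def:bb} requires the attacker to be a function, so we first fix its randomness. Independently for every input $X$, choose the ordinary coins of $A$ and independent exponential variables $\xi_1,\xi_2,\dots$ of mean one. Denote the whole collection by $\omega$. To implement the draw on input $X$, number its indices and return the index $j$ with the smallest \emph{arrival time}
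\[
\xi_j/w_j(O),
\]
breaking ties by the numbering. These times are independent and exponential with rates $w_j(O)$, so the winner has distribution~\eqref{eq:draw}. We obtain a function $A^O_\omega$, defined for every table $O$.

\subsection{Inversion}

Let $R$ be a quantum algorithm that makes at most $T\ge1$ queries, each of length at most $T$. Write $d=d(T)$, $\Lambda=\Lambda(T)$ and $B=10T\Lambda d$. For a fixed input to $R$, let $\mathcal D(O)$ be the distribution of its output with oracles $F_O$ and $A^O_\omega$, averaged over $\omega$.

\begin{lemma}[Invisibility of a Random Cell]\label{lem:cell}
Let $O$ be any table, and let $Z$ be a nonempty finite set of cells. For each $z\in Z$, let $O_z$ be a table that agrees with $O$ outside $z$. Then
\[
\frac1{|Z|}\sum_{z\in Z}\TV\bigl(\mathcal D(O),\mathcal D(O_z)\bigr)\le2T\sqrt{B/|Z|}+2^{-T}.
\]
\end{lemma}

\begin{proof}
Put $a=3T$. Consider an input $X$ of length at most $T$, and condition on its ordinary coins. If $A$ makes a draw on the table $O$, let $W=\sum_jw_j(O)$ be its total weight. Call $j$ \emph{early} if its arrival time is at most $\Lambda a/W$.

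The winning time exceeds $a/W$ with probability $e^{-a}$. The number $Y$ of early indices is a sum of independent indicators, and $\E Y\le\sum_jw_j(O)\Lambda a/W=\Lambda a$. Therefore
\[
\Pr[Y\ge3\Lambda a]\le e^{-3\Lambda a}\,\E e^Y\le e^{(e-4)\Lambda a}\le e^{-a}.
\]
There are fewer than $2^{T+1}$ inputs $X$, and $2^{T+2}e^{-3T}\le2^{-T}$. Hence, with probability at least $1-2^{-T}$, neither event occurs for any $X$. Fix such an $\omega$.

Let $C_X$ consist of the cells that $A$ reads on input $X$ and table $O$, together with the paths of all early indices. Then $|C_X|\le d+3\Lambda ad\le B$. We claim that
\begin{equation}\label{eq:stable}
A^{O_z}_\omega(X)=A^O_\omega(X)\qquad\text{whenever }z\notin C_X .
\end{equation}
Indeed, the reads before the draw are unchanged, so $A$ specifies the same family of weights. The early indices, including the winner, keep their arrival times. By smoothness, every other arrival time decreases by a factor of at most $\Lambda$, so it still exceeds $a/W$. The winner is therefore the same, and so are the later reads. This proves~\eqref{eq:stable}.

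For a query $X$ to $F_O$, let $C_X$ contain just the cell that it reads. We may regard the two oracles as one and defer all measurements. In the run on $O$, let $\mu_r(z)$ be the squared norm of the part of the state, just before query $r$, whose query register holds some $X$ with $z\in C_X$. Then $\sum_z\mu_r(z)\le B$.

The query unitaries for $O$ and $O_z$ agree on the remaining part of that state. Replacing them one at a time, as in~\cite{BBBV}, shows that the final states are at distance at most $2\sum_{r\le T}\sqrt{\mu_r(z)}$. This distance also bounds the total variation distance of the outputs. By concavity, its average over $z\in Z$ is at most $2T\sqrt{B/|Z|}$. Averaging over $\omega$ completes the proof.\qed
\end{proof}

\begin{proposition}[Hardness of Inversion]\label{prop:inv}
For the random table $O$ and random $\omega$, the algorithm $R$ solves the inversion problem at level $\nu$ with probability at most $3\eta+3\cdot2^{-\nu}$, where
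\[
\eta=2T\sqrt{B/(2^\nu-1)}+2^{-T}.
\]
\end{proposition}

\begin{proof}
We first remove the trapdoor. Consider a modified experiment in which $\pk\in\{0,1\}^{2\nu}$ is uniform and independent of $O$, and $R$ receives $(\pk,\pi_\pk(u))$. Suppose that we then choose an independent uniform $\sk$ and overwrite the cell $(\mathrm{td},\sk)$ with $(\pk,\pi_\pk^{-1})$. The result is distributed exactly as the original experiment. Apply Lemma~\ref{lem:cell} for each fixed $(O,\pk,u)$, with $Z$ the set of trapdoor cells of level $\nu$. It shows that the success probabilities in the two experiments differ by at most $\eta$.

In the modified experiment, $\pk$ lies in the image of $g$ with probability at most $2^{-\nu}$. Suppose that it does not. Then $\pi=\pi_\pk$ affects only the cells $(\mathrm{ev},\pk,\cdot)$. Fix $\pk$ and all the other cells, so that $\pi$ remains uniform. For any function $f$ from $\{0,1\}^\nu$ to itself, let $P(f,y,v)$ be the probability that $R(\pk,y)$ outputs $v$ when the cells $(\mathrm{ev},\pk,\cdot)$ hold $f$.

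Let $y=\pi(u)$, and choose $u'\ne u$ uniformly. Let $f$ agree with $\pi$, except that $f(u')=y$. Apply Lemma~\ref{lem:cell} for each fixed $(\pi,u)$, with $Z=\{(\mathrm{ev},\pk,v):v\ne u\}$. This gives
\begin{align*}
\E P(\pi,y,u)&\le\E P(f,y,u)+\eta,\\
\E P(f,y,u')&\le\E P(\pi,y,u')+\eta\le\frac1{2^\nu-1}+\eta .
\end{align*}
The involution $(\pi,u,u')\mapsto(\pi\circ(u\;u'),u',u)$ preserves the distribution and leaves $f$ and $y$ unchanged. Hence $\E P(f,y,u)=\E P(f,y,u')$. It follows that $\E P(\pi,y,u)\le2\eta+2\cdot2^{-\nu}$. Adding the two earlier error terms proves the bound.\qed
\end{proof}

\subsection{Collisions}

For collisions we need a different argument. Changing one cell can multiply the probability of an outcome of a draw by $\Lambda^2$, and a reduction makes many draws. The next lemma shows that, up to the moment when the cell is first read, these losses do not accumulate.

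\begin{lemma}[First Reading of a Cell]\label{lem:fresh}
Consider a sampling algorithm that makes a bounded number of reads and draws, all of whose weights are $\Lambda$-smooth. Run it on a randomly chosen table in which the value of the cell $z$ is independent of the other cells. Suppose that, just before $z$ is first read, the history determines a set of values that has probability at most $\delta$ under the distribution of that cell. Then
\[
\Pr[z\text{ is read and its value lies in this set}]\le\Lambda\delta\,\Pr[z\text{ is read}].
\]
\end{lemma}

\begin{proof}
Fix the ordinary coins and all cells other than $z$. Let $O_v$ be the table with value $v$ at $z$. Stop the algorithm when it is about to read $z$ for the first time. Call a history \emph{interrupted} if it ends in this way, and \emph{complete} if the algorithm halts without reading $z$. All weights are positive, so the finite set of possible histories does not depend on $v$. Let $P_v$ be their distribution on the table $O_v$.

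For each weight put $w^-=\min_vw(O_v)$. Let $P^-$ be the distribution of histories when every draw uses the numbers $w_j^-$ in place of $w_j(O_v)$. This distribution does not depend on $v$.

The probability of a history is a product of fractions~\eqref{eq:draw}, one for each draw. Every denominator for $P_v$ is at least the corresponding denominator for $P^-$. If the path of the drawn index avoids $z$, then the numerators are equal. Otherwise, the numerator for $P_v$ is at most $\Lambda$ times that for $P^-$. The second case occurs at most once, because the algorithm then reads that path and is stopped. Consequently,
\[
P_v(\tau)\le P^-(\tau)\quad(\tau\text{ complete}),\qquad
P_v(\tau)\le\Lambda P^-(\tau)\quad(\tau\text{ interrupted}).
\]
Summing the first inequality and taking complements gives
\begin{equation}\label{eq:interrupt}
P^-(\text{interrupted})\le P_v(\text{interrupted})\qquad\text{for every }v .
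\end{equation}
Let $V_\tau$ be the set of values determined by an interrupted history $\tau$. By the second inequality,
\[
\E_v\sum_{\tau\text{ interrupted}}P_v(\tau)\mathbf 1_{v\in V_\tau}
\le\Lambda\sum_{\tau\text{ interrupted}}P^-(\tau)\Pr_v[v\in V_\tau]
\le\Lambda\delta\,P^-(\text{interrupted}).
\]
Now apply~\eqref{eq:interrupt}, and average over $v$, the coins and the other cells.\qed
\end{proof}

\begin{proposition}[Hardness of Collisions]\label{prop:col}
Let $R$ be a classical algorithm that makes at most $T$ queries, each of length at most $T$, to $F_O$ and $A^O_\omega$. For the random table $O$ and random $\omega$, it solves the collision problem at level $\nu$ with probability at most
\[
\Lambda(T)\,Q^2\,2^{-\nu},\qquad\text{where }Q=Td(T)+2 .
\]
\end{proposition}

\begin{proof}
Fix the challenge $s$. The parts of $\omega$ that belong to distinct inputs are independent. A sampling algorithm can therefore simulate $R$ exactly, by running $A$ afresh on each new input and repeating the stored answer on each old one. At the end, let it read the two hash cells named in the output. It makes at most $Q$ reads.

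If the output is a collision, then some cell $z=(\mathrm{hash},s,u)$, when first read, held a value already seen in another such cell. There are at most $Q$ earlier values. The value of $z$ is uniform and independent of all other cells. Thus Lemma~\ref{lem:fresh} applies with $\delta=Q2^{-\nu}$. Summing over $z$, and using $\sum_z\Pr[z\text{ is read}]\le Q$, gives the bound.\qed
\end{proof}

\section{The Key-Reuse Threshold}\label{sec:threshold}

The preceding section gives a general criterion. It applies to any advantage that is a success probability, or a difference of two probabilities, in experiments that evaluate the attacker once on an input beginning with $1^\lambda0$.

\begin{proposition}[Smooth Attacks Exclude Black-Box Proofs]\label{prop:transfer}
Let $0<\alpha<\alpha'$. Suppose that, on every table that defines a toolkit, a smooth adversary $A$ has advantage at least $\alpha'$ for all sufficiently large $\lambda$. Then the bound $\alpha$ has neither a classical nor a quantum black-box proof.
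\end{proposition}

\begin{proof}
Let $O$ be the random table, and choose $\omega$ independently. For fixed $O$ and large $\lambda$, the random variable $\Adv_\lambda(F_O,A^O_\omega)$ is at most $1$ and has mean at least $\alpha'$. It is therefore at least $\alpha$ with probability at least $\alpha'-\alpha$. For distinct $\lambda$, these events depend on disjoint parts of $\omega$. By the second Borel--Cantelli lemma, almost surely infinitely many of them occur.

Now consider a proposed black-box proof, with polynomial query bound $T=T(\nu)\ge\nu$. Then $d(T)$ is polynomial in $\nu$, and $\Lambda(T)\le2^{\nu^{o(1)}}$. By Propositions~\ref{prop:inv} and~\ref{prop:col}, each of its algorithms has success probability at most $2^{-\nu/2+o(\nu)}$ on average over $(O,\omega)$. By Markov's inequality and the first Borel--Cantelli lemma, almost surely these success probabilities are at most $2^{-\nu/4}$ for all large $\nu$. Any pair $(O,\omega)$ with both properties contradicts Definition~\ref{def:bb}.\qed
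\end{proof}

\begin{theorem}[Black-Box Limit on Key Reuse]\label{thm:main}
Consider a salted cipher with key set $K$ and message alphabet $M$, used for $t$ messages. Neither of the following bounds has a classical black-box proof from trapdoor permutations and collision-resistant hashing, or a quantum black-box proof from trapdoor permutations.
\begin{enumerate}
\item The bound $1/10$ on the distinguishing advantage, if $|M|\le2^{\lambda^{o(1)}}$ and
\[
\boxed{\,t\log_2|M|\ge\log_2|K|+1 .\,}
\]
\item The bound $9/10$ on the recovery advantage, if the cipher is blockwise and $t\ge200\ln(100|K|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:transfer} to the adversaries of Propositions~\ref{prop:dist} and~\ref{prop:rec}.\qed
\end{proof}

\begin{example}
Fix a prime $p$, let $N=\lambda$, and let one key act by Dirichlet convolution on $\mathbb F_p^N$. By Theorem~\ref{thm:masking}, some salting protects $N-\omega(\log N)$ one-symbol messages unconditionally. By Theorem~\ref{thm:main}, no salting has a black-box proof for $N+1$ such messages.
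\end{example}

We next turn to correlation robustness. Let $G=G_\lambda$ be a finite abelian group that does not depend on $F$, with $\log|G|$ polynomially bounded. A candidate is a function $h^F:G\to\{0,1\}$ that is computed with polynomially many queries. It may depend on public parameters generated using $F$, and on the number $t$ of samples. The attacker receives the public parameters and $(a_i,y_i)_{i\le t}$, where the $a_i\in G$ are independent and uniform. Its advantage is the difference between its acceptance probabilities in two cases. In the first, $y_i=h^F(a_i+\kappa)$ for a uniform secret $\kappa\in G$. In the second, the $y_i$ are independent uniform bits.

\begin{corollary}[Separation of Correlation Robustness]\label{cor:cr}
Let $t\ge\log_2|G|+1$ be polynomially bounded. For every candidate $h$, the bound $1/10$ on this advantage has no classical black-box proof from trapdoor permutations and collision-resistant hashing. It also has no quantum black-box proof from trapdoor permutations.
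\end{corollary}

\begin{proof}
Define a blockwise salted cipher with $M=\{0,1\}$ and a uniform key $\kappa\in G$ by
\begin{gather*}
\Salt^F(m)=(u,h^F(u)\oplus m),\qquad
\Strip^F(u,b)=h^F(u)\oplus b,\\
\Lock_\kappa(u,b)=(u-\kappa,b),
\end{gather*}
where $u\in G$ is uniform. Given $(a_i,y_i)_{i\le t}$, choose $m\in\{0,1\}^t$ uniformly. Run the attack of Proposition~\ref{prop:dist} on $m$ and $\zeta=(a_i,y_i\oplus m_i)_{i\le t}$.

In the first case, this is exactly the real experiment. In the second, $m$ and $\zeta$ are independent and uniform given the public parameters, exactly as in the ideal experiment. We thus have a smooth adversary with advantage at least $1/8$, and Proposition~\ref{prop:transfer} applies.\qed
\end{proof}

\begin{remark}
The same conclusion holds for encryption under \emph{passive} related-key attacks~\cite{AHI}. Here the attacker sees independent uniform shifts $a_i\in G$ and one encrypted bit under each key $\kappa+a_i$. For a scheme with deterministic decryption, this is the salted cipher with $\Salt^F(m)=(u,\mathsf{Enc}^F_u(m))$ and the key layer above. Theorem~\ref{thm:main} therefore applies once there are at least $\log_2|G|+1$ shifts.
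\end{remark}

\section{Practical Considerations}\label{sec:practical}

\subsection{The Role of the Hypotheses}

The hypotheses of Theorem~\ref{thm:main} show what a designer must change in order to obtain a generic proof. If the key layer may call the primitive, then ordinary encryption with a pseudorandom function permits polynomially many uses. If salting and stripping may keep secret state between messages, then the first block can carry a key for such a cipher, hidden by one use of $\kappa$.

The restriction on $|M|$ in the first part of the theorem is also needed. Let $|G|=2^n$ with $n\ge\lambda$, and fix $\delta>0$. To salt a long message, choose a seed of $\lceil\lambda^\delta\rceil$ bits and encode each of its bits as in Section~\ref{sec:masking}. Then append the message, masked by the output of a pseudorandom generator on that seed. This is a standard device for all-or-nothing transforms~\cite{CDHKS}. The key is added to each encoded bit. By Theorem~\ref{thm:masking} and a hybrid argument, one key protects $\lfloor n/(2\lceil\lambda^\delta\rceil)\rfloor$ messages of any polynomial length.

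The loss $\lambda^\delta$ cannot be reduced to $\lambda^{o(1)}$. If $t\ge(n+1)/\lambda^{o(1)}$, then Theorem~\ref{thm:main} applies to messages restricted to a subalphabet of size $2^{\lceil(n+1)/t\rceil}$.

\subsection{What the Barrier Does Not Say}

Smooth adversaries are inefficient. The results therefore give no practical attack on a concrete hash function, and they are consistent with proofs in the random oracle model or from specific algebraic assumptions~\cite{AHI}. We do not treat constructions that use the code of the primitive, reductions with advice that depends on the oracles, or quantum reductions to collision resistance. Finally, Corollary~\ref{cor:cr} concerns the assumption behind the protocol of~\cite{IKNP}. It does not decide whether a different protocol could extend oblivious transfer with black-box use of a one-way function.

\end{document}
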